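# Generalized Separation with Non-equivalent Norms: Compatibility or Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the extremal principle remains valid if the translations of $n\ge2$ closed subsets of a Banach space $X$, and the displacement of their common point, are measured in stronger norms. The translations range over a Banach space $Y=Y_1\times\dots\times Y_n\neq\{0\}$ with an arbitrary product norm, continuously embedded in $X^n$. The displacements range over a Banach space $U$, continuously embedded in $X$, whose unit ball is closed in $X$. For Asplund $X$, the principle with Fréchet normals holds for all closed sets if and only if $Y$ and the diagonal of $U^n$ together span $X^n$, or the unit ball of $U$ is compact in $X$. In both cases the primal and dual transversality constants coincide. For convex sets in any Banach space, the same holds with weak compactness in place of compactness. If $U=X$ is infinite dimensional and $Y=Y_0^n$ with $\{0\}\ne Y_0\ne X$, the principle fails even with Clarke normals.

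**AMS classification.** 49J52; 49J53; 49K40; 46B10.

## 1. Introduction

This paper concerns the norms used in the *extremal principle* [13, 15] and the generalized separation statements behind it [2, 17]. Cuong and Kruger [5] showed that these statements differ in the choice of norms on product spaces. They proved a version for arbitrary product norms, subject to *compatibility conditions*. We ask how far such conditions can be removed.

Norms play three roles in this theory. One defines closed sets and normals, another measures translations of the sets, and a third measures how far a common point has to move. We keep these roles apart. Throughout, $n\ge2$ and:

- $(X,\|\cdot\|)$ is a real Banach space, and $X^n$ carries the maximum norm, also written $\|\cdot\|$;
- $(Y,\|\cdot\|_Y)$ is a Banach space continuously embedded in $X^n$, with closed unit ball $B_Y$;
- $(U,\|\cdot\|_U)$ is a Banach space continuously embedded in $X$, and its closed unit ball $B_U$ is closed in $X$.

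Topological terms refer to $X$ or $X^n$ unless stated otherwise. We write $\hat x=(x_1,\dots,x_n)$, $\Delta u:=(u,\dots,u)$ and $\widehat\Omega:=\Omega_1\times\dots\times\Omega_n$. For $x^*\in X^*$ and $\hat x^*\in(X^*)^n$, set
$$\|x^*\|_{U^*}:=\sup_{u\in B_U}\langle x^*,u\rangle,\qquad \|\hat x^*\|_{Y^*}:=\sup_{\hat a\in B_Y}\langle\hat x^*,\hat a\rangle .$$
We say that $Y$ *splits* if, as a vector space, $Y=Y_1\times\dots\times Y_n$. This holds, for example, when the norm is sign-symmetric.

**Definition 1.1.** Let $\Omega_1,\dots,\Omega_n\subset X$ and $\bar x\in\bigcap_i\Omega_i$.

(i) Let $\alpha>0$. The collection is *$\alpha$-transversal* at $\bar x$ if there is an $\varepsilon>0$ such that
$$\bigcap_{i=1}^n(\Omega_i-x_i-a_i)\cap\rho B_U\neq\emptyset\tag{1}$$
whenever $\rho\in(0,\varepsilon)$, $\hat x\in\widehat\Omega$, $\|\hat x-\Delta\bar x\|<\varepsilon$ and $\|\hat a\|_Y<\alpha\rho$. The supremum of such $\alpha$ is denoted by $\operatorname{tr}$, with $\operatorname{tr}:=0$ if there is none.

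(ii) The collection is *approximately stationary* at $\bar x$ if $\operatorname{tr}=0$.

(iii) It is *extremal along a ray* at $\bar x$ if there is an $\hat a\in Y$ such that $\bigcap_i(\Omega_i-\tau a_i)\cap(\bar x+U)=\emptyset$ for all $\tau>0$.

Property (iii) is a strong form of global extremality and implies (ii).

The dual constant $\operatorname{tr}^F$ is the supremum of all $\alpha\ge0$ such that
$$\Big\|\sum_{i=1}^nx_i^*\Big\|_{U^*}\ge\alpha\|\hat x^*\|_{Y^*}\tag{2}$$
for all $\hat x\in\widehat\Omega$ near $\Delta\bar x$ and all Fréchet normals $x_i^*\in N^F_{\Omega_i}(x_i)$. Using Clarke normals instead gives $\operatorname{tr}^C\le\operatorname{tr}^F$.

The equality $\operatorname{tr}^F=0$ expresses *generalized separation*. It says that, for every $\varepsilon>0$, there are normals at points within $\varepsilon$ of $\bar x$ with $\|\hat x^*\|_{Y^*}=1$ and $\|\sum_ix_i^*\|_{U^*}<\varepsilon$.

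In this notation, [5, Theorem 4.4 and Corollary 4.5] give the following.

**Theorem 1.2.** *Let $X$ be Asplund, $U=X$ and $Y=X^n$. Then $\operatorname{tr}=\operatorname{tr}^F$ for every collection of closed sets at every common point.*

The product norm here is arbitrary, but necessarily equivalent to the maximum norm. In [5], the equivalence follows from completeness and the compatibility condition (C4). The recent paper [6] also works with maximum norms.

Non-equivalent norms are needed even for simple sets. Two closed subspaces of a Hilbert space with non-closed sum are approximately stationary in the conventional sense. They are nevertheless transversal with respect to translations in their sum. For subspaces and Hilbert norms, the equivalence of transversality and an estimate of the form (2) amounts to the range inclusion theorem of Douglas [7], which needs no equivalence of norms. One might expect the extremal principle to extend this to nonconvex sets.

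Our main result shows when it does. It involves the compatibility condition
$$Y+\Delta U=X^n.\tag{C}$$
If $Y=Y_0^n$, then (C) simply means that $Y_0=X$.

**Theorem 1.3.**

(i) *Let $X$ be Asplund, and let $Y\ne\{0\}$ split. The following are equivalent:*

- (a) *$\operatorname{tr}=\operatorname{tr}^F$ for every collection of closed sets at every common point;*
- (b) *$\operatorname{tr}^F=0$ whenever a collection of closed sets is extremal along a ray;*
- (c) *condition (C) holds or $B_U$ is compact.*

(ii) *Let $X$ be any Banach space, and let $Y\ne\{0\}$ split. Restricted to closed convex sets, each of (a) and (b) holds if and only if (C) holds or $B_U$ is weakly compact.*

(iii) *Let $X$ be any infinite dimensional Banach space and $U=X$. Suppose that either $Y=Y_0^n\neq\{0\}$, or $n=2$ and $Y\not\subset\Delta X$. Then $\operatorname{tr}^C=0$ for every collection of closed sets that is extremal along a ray if and only if (C) holds.*

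For example, let $X=L^2(0,1)$ and $Y=(L^\infty(0,1))^n$. If $U=H^1(0,1)$, the dual formula is exact for all closed sets. If $U=X$, it is exact for all closed convex sets, but generalized separation fails for some closed nonconvex ones. In the latter case, no normal cone contained in Clarke's restores it.

The sufficiency parts use known techniques. Theorem 3.1 below is a geometric form of the multidirectional mean value inequality of Clarke and Ledyaev [4]; see also [1]. Alternative assumptions of continuity and compactness type are familiar sufficient conditions in fuzzy calculus; see [10].

The main contribution is necessity, for every pair of norms in the stated classes. The closest negative result known to us is the Hilbert space example of Vanderwerff and Zhu [16] on the fuzzy sum rule. Our constructions also use infinitely many separated directions. The convex one uses the triangular systems of James [12]. The Clarke one was suggested by the failure of Peano's theorem in infinite dimensions [11].

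Section 2 collects the tools. Section 3 proves a separation statement without compatibility assumptions. Section 4 compares the primal and dual constants. Section 5 proves necessity and completes the proof of Theorem 1.3.

## 2. Preliminaries

Fix $\kappa>0$ such that $\|u\|\le\kappa\|u\|_U$ on $U$ and $\|\hat a\|\le\kappa\|\hat a\|_Y$ on $Y$.

**Normal cones.** Let $x\in\Omega$. A functional $x^*$ belongs to $N^F_\Omega(x)$ if $\langle x^*,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $\Omega$.

A vector $d$ belongs to the Clarke tangent cone $T^C_\Omega(x)$ if, whenever $x_r\to x$ in $\Omega$ and $\tau_r\downarrow0$, there are $d_r\to d$ with $x_r+\tau_rd_r\in\Omega$. The cone $N^C_\Omega(x)$ is its polar.

We have $N^F\subset N^C$, and for convex sets both are the normal cone of convex analysis. Each of the two normal cones to $\widehat\Omega$ is the product of the corresponding cones to the factors [5, Proposition 2.6].

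For a locally Lipschitz function $f$, we denote its Clarke directional derivative by $f^\circ(x;d)$. If $f$ is convex, then $(-f)^\circ(x;d)=-\min_{\xi\in\partial f(x)}\langle\xi,d\rangle$; see [3].

**Variational principle and sum rules.**

**Lemma 2.1.** *Let $\Omega$ be a closed subset of a Banach space $Z$, $\omega\in\Omega$ and $\eta>0$. Let $\varphi:Z\to\mathbb R$ be convex, Lipschitz and bounded below. Then there are $x\in\Omega$, $x'\in Z$, $\xi\in\partial\varphi(x')$ and $x^*\in N^C_\Omega(x)$ such that*
$$\|x-x'\|<\eta,\qquad\varphi(x')<\varphi(\omega)+\eta,\qquad\|x^*+\xi\|<\eta .$$
*If $Z$ is Asplund, one can take $x^*\in N^F_\Omega(x)$.*

*Proof.* Ekeland's principle [8] gives $x^\circ\in\Omega$ with $\varphi(x^\circ)\le\varphi(\omega)$ which minimizes $\varphi+\frac\eta2\|\cdot-x^\circ\|$ on $\Omega$. Apply the Clarke sum rule [3], or Fabian's fuzzy sum rule [9], to this convex Lipschitz function and the indicator of $\Omega$. Then apply the convex sum rule. These rules are stated in [5, Lemma 2.2]. ∎

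**Operators that are not surjective.**

**Lemma 2.2.** *Let $T:E\to Z$ be a bounded linear operator between Banach spaces with $T(E)\ne Z$. Then at least one of the following holds:*

- (A) *$T^*f=0$ for some unit vector $f\in Z^*$;*
- (B) *every closed subspace of finite codimension in $Z^*$ contains unit vectors $f$ with $\|T^*f\|$ arbitrarily small.*

*Proof.* If (A) fails, then $T(E)$ is dense and not closed. By the closed range theorem, the range of $T^*$ is not closed. Hence $T^*$ is not bounded below on any closed subspace of finite codimension. ∎

## 3. Generalized separation

In this section and the next, the sets $\Omega_i$ are closed and $Y$ need not split. For $\hat\omega\in\widehat\Omega$, $\hat a\in X^n$ and $\rho>0$, define
$$\gamma(\hat\omega,\hat a,\rho):=\inf_{u\in\rho B_U}d(\hat\omega+\hat a+\Delta u,\widehat\Omega).$$

**Theorem 3.1.** *Suppose that $\gamma(\hat\omega,\hat a,\rho)>0$, and let $\varepsilon>0$. Then there are $\hat x\in\widehat\Omega$ and $\hat x^*\in N^C_{\widehat\Omega}(\hat x)$ such that*
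$$\|\hat x-\hat\omega\|<\|\hat a\|+\kappa\rho+\varepsilon,\qquad \rho\Big\|\sum_{i=1}^nx_i^*\Big\|_{U^*}<\langle\hat x^*,\hat a\rangle.\tag{3}$$
*If $X$ is Asplund, $N^C$ can be replaced by $N^F$.*

*Proof.* Translating the sets, assume that $\hat\omega=0$. Put
$$C:=\hat a+\rho\Delta B_U,\qquad r:=\gamma(0,\hat a,\rho),\qquad R:=\|\hat a\|+\kappa\rho.$$
Choose $M>0$ and $\eta\in(0,\min\{1,1/R\})$ with $2/M+\eta<\min\{r/2,\varepsilon\}$. Define
$$\varphi(\hat y):=\inf\{M\|\hat y-tc\|-t\mid t\in[0,1],\ c\in C\}.$$
The set of pairs $(tc,t)$ is convex, so $\varphi$ is convex. It is also Lipschitz, $\varphi\ge-1$ and $\varphi(0)\le0$.

Lemma 2.1 gives $\hat x\in\widehat\Omega$, a normal $\hat x^*$ of the required type at $\hat x$, a point $\hat x'$ and $\xi\in\partial\varphi(\hat x')$ with
$$\|\hat x-\hat x'\|<\eta,\qquad\varphi(\hat x')<1,\qquad\|\hat x^*+\xi\|<\eta.$$

Consider any $(t,c)\in[0,1]\times C$ with $M\|\hat x'-tc\|-t<1$. Then $\|\hat x-tc\|<2/M+\eta$, which proves the first inequality in (3). Moreover,
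$$r\le\|c-\hat x\|\le(1-t)R+r/2.$$
Thus $t\le1-s$, where $s:=r/(2R)$.

For any $c'\in C$, we have $tc+sc'\in(t+s)C$. Consequently,
$$\varphi(\hat x'+sc')\le M\|\hat x'-tc\|-t-s.$$
Taking the infimum over these $(t,c)$ gives $\varphi(\hat x'+sc')\le\varphi(\hat x')-s$, and so $\langle\xi,c'\rangle\le-1$. Therefore $\langle\hat x^*,c'\rangle\ge1-\eta R>0$. Taking the infimum over $c'\in C$ proves the second inequality in (3). ∎

**Corollary 3.2.** *Suppose that $B_U$ is compact, or that $B_U$ is weakly compact and the sets are weakly closed. If $\hat\omega\in\widehat\Omega$ and $\bigcap_i(\Omega_i-\omega_i-a_i)\cap\rho B_U=\emptyset$, then $\gamma(\hat\omega,\hat a,\rho)>0$. Hence the conclusions of Theorem 3.1 hold.*

*Proof.* Otherwise, there are $u_k\in\rho B_U$ with $d(\hat\omega+\hat a+\Delta u_k,\widehat\Omega)\to0$. A cluster point of $(u_k)$, in the norm or weak topology respectively, belongs to the intersection. ∎

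The product norm does not appear in (3). If $\hat a\in Y$, then (3) implies $\|\hat x^*\|_{Y^*}>0$. After normalization,
$$\|\hat x^*\|_{Y^*}=1,\qquad\Big\|\sum_{i=1}^nx_i^*\Big\|_{U^*}<\frac{\|\hat a\|_Y}{\rho}.$$

## 4. Approximate stationarity and transversality

We first identify the primal property described by (2) when no compatibility is assumed.

**Definition 4.1.** The collection is *almost $\alpha$-transversal* at $\bar x$ if Definition 1.1(i) holds with (1) replaced by $\gamma(\hat x,\hat a,\rho)=0$. The corresponding constant is denoted by $\operatorname{atr}$.

Clearly, $\operatorname{tr}\le\operatorname{atr}$.

**Theorem 4.2.** *We have $\operatorname{tr}^C\le\operatorname{atr}\le\operatorname{tr}^F$. If $X$ is Asplund or the sets are convex, then $\operatorname{atr}=\operatorname{tr}^F$.*

*Proof.* Suppose that (2) holds with $\alpha>0$ for Clarke normals at points within $\varepsilon_0$ of $\bar x$. Choose $\varepsilon>0$ with $(2+\kappa\alpha+\kappa)\varepsilon<\varepsilon_0$, and take $\hat x,\hat a,\rho$ as in Definition 1.1(i). If $\gamma(\hat x,\hat a,\rho)>0$, Theorem 3.1 gives normals at points within $\varepsilon_0$ of $\bar x$ such that
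$$\rho\Big\|\sum_ix_i^*\Big\|_{U^*}<\langle\hat x^*,\hat a\rangle\le\alpha\rho\|\hat x^*\|_{Y^*}.$$
This contradicts (2). Thus $\operatorname{tr}^C\le\operatorname{atr}$. In an Asplund space, the same argument gives $\operatorname{tr}^F\le\operatorname{atr}$. For convex sets, $\operatorname{tr}^F=\operatorname{tr}^C$.

Conversely, let the collection be almost $\alpha$-transversal with some $\varepsilon$. Take $\hat x\in\widehat\Omega$ within $\varepsilon$ of $\Delta\bar x$, $\hat x^*\in N^F_{\widehat\Omega}(\hat x)$, and $\hat a$ with $\|\hat a\|_Y<\alpha$. For each small $\rho>0$, there is $u_\rho\in B_U$ with
$$d\big(\hat x+\rho(\hat a+\Delta u_\rho),\widehat\Omega\big)<\rho^2.$$
The vectors $\hat a+\Delta u_\rho$ are bounded. By the definition of a Fréchet normal, $\limsup_{\rho\downarrow0}\langle\hat x^*,\hat a+\Delta u_\rho\rangle\le0$. Hence $\langle\hat x^*,\hat a\rangle\le\|\sum_ix_i^*\|_{U^*}$. Taking the supremum over $\hat a$ gives (2). ∎

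**Theorem 4.3.** *The equality $\operatorname{tr}=\operatorname{atr}$ holds in each of the following cases:*

- (i) *$B_U$ is compact;*
- (ii) *$B_U$ is weakly compact and the sets are weakly closed;*
- (iii) *condition (C) holds.*

*Proof.* Cases (i) and (ii) follow from Corollary 3.2. For (iii), we use the classical open mapping iteration.

By (C), there is a $K>0$ such that every $\hat e\in X^n$ can be written as $\hat b+\Delta v$ with $\|\hat b\|_Y,\|v\|_U\le K\|\hat e\|$. Let the collection be almost $\alpha$-transversal with some $\varepsilon$, and let $\beta\in(0,\alpha)$. Choose $\varepsilon'>0$ with $(1+\kappa\beta+\kappa)\varepsilon'<\varepsilon/2$.

Take $\rho\in(0,\varepsilon')$, $\hat x\in\widehat\Omega$ within $\varepsilon'$ of $\Delta\bar x$, and $\hat a$ with $\|\hat a\|_Y<\beta\rho$. Choose $\eta>0$ such that
$$\eta<\varepsilon/2,\qquad K\eta/\alpha<\varepsilon,\qquad\beta\rho/\alpha+2K(1+1/\alpha)\eta\le\rho,$$
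and put $\eta_k:=2^{-k}\eta$. We construct $u_k\in U$ and $\hat x^k\in\widehat\Omega$ with $\|u_0\|_U\le\beta\rho/\alpha$ and
$$\|\hat x+\hat a+\Delta u_k-\hat x^k\|<\eta_k,\qquad\|u_{k+1}-u_k\|_U\le K(1+1/\alpha)\eta_k.$$

Almost transversality provides $u_0$ and $\hat x^0$. At step $k$, the preceding estimates give $\|u_k\|_U\le\rho$ and $\|\hat x^k-\Delta\bar x\|<\varepsilon$. Write
$$\hat x+\hat a+\Delta u_k-\hat x^k=\hat b+\Delta v,\qquad\|\hat b\|_Y,\|v\|_U<K\eta_k.$$
Since $\gamma(\hat x^k,\hat b,K\eta_k/\alpha)=0$, there are $u'\in(K\eta_k/\alpha)B_U$ and $\hat x^{k+1}\in\widehat\Omega$ with $\|\hat x^k+\hat b+\Delta u'-\hat x^{k+1}\|<\eta_{k+1}$. Set $u_{k+1}:=u_k-v+u'$.

The sequence $(u_k)$ converges in $U$ to some $u\in\rho B_U$, and $\hat x+\hat a+\Delta u\in\widehat\Omega$. Thus the collection is $\beta$-transversal. ∎

## 5. Necessity of compatibility or compactness

The examples combine two ingredients. Noncompactness supplies infinitely many separated displacement directions. The failure of (C) supplies an offset $z$ that cannot be removed using these directions and translations from $Y$. The next lemma chooses both together.

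**Lemma 5.1.** *Suppose that (C) fails and $B_U$ is not compact. Then there exist $\theta>0$, a sequence $(w_k)$ bounded in $U$, a functional $g\in X^*$, unit functionals $h_k\in X^*$, and $\hat F^j=(F^j_1,\dots,F^j_n)\in(X^*)^n$ such that, for all indices,*
$$g(w_k)\ge1,\qquad h_k(w_k)\ge\theta,\qquad h_k(w_l)=0\quad(l<k),\tag{4}$$
$$\|\hat F^j\|=j,\qquad\|\hat F^j\|_{Y^*}+\Big\|\sum_iF^j_i\Big\|_{U^*}\le1,\qquad|F^j_i(w_k)|\le1.\tag{5}$$
*If $B_U$ is not weakly compact, one can also ensure that*
$$h_k(w_l)\ge\theta\quad(l\ge k).\tag{6}$$

*Proof.* Equip $Y\times U$ with the maximum norm, and let $T(\hat a,u):=\hat a+\Delta u$. Then
$$\|T^*\hat f\|=\|\hat f\|_{Y^*}+\Big\|\sum_if_i\Big\|_{U^*}.$$
Apply Lemma 2.2. In case (A), fix a unit $\hat f$ with $T^*\hat f=0$ and put $U_0:=U\cap\bigcap_i\ker f_i$. Otherwise (B) holds, and we put $U_0:=U$.

The subspace $U_0$ is closed and of finite codimension in $U$. Hence $B_U$ is contained in the sum of a compact set and a multiple of $B_U\cap U_0$. The closed convex set $B_U\cap U_0$ is therefore not compact. It is not weakly compact if $B_U$ is not.

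<u>Claim 1.</u> There are $\theta>0$, $g\in X^*$ and a $U$-bounded net $(b_t)$ in $U_0$, converging weak* to some $b^{**}\in X^{**}$, such that:

- $g(b_t)\ge1$ for all $t$;
- for every finite dimensional subspace $E\subset X$, eventually $d(b_t,E)>\theta$;
- if $B_U$ is not weakly compact, then $d(b^{**},X)>\theta$.

If $B_U$ is not weakly compact, take a net in $B_U\cap U_0$ converging weak* to a point $b^{**}\notin X$. Choose $\theta\in(0,d(b^{**},X))$. For each finite dimensional $E$, there is a unit $h\in E^\perp$ with $b^{**}(h)>\theta$. This gives the second property.

Otherwise, take a $3\theta$-separated sequence in $B_U\cap U_0$, for a suitable $\theta>0$. Only finitely many of its terms lie within $\theta$ of a given $E$, since bounded subsets of $E$ are relatively compact. Pass to a weak* convergent subnet.

In both cases, choose $v\in U_0$ and $g\in X^*$ with $g(v)=1$, and add a large fixed multiple of $v$ to the net. This gives the first property and preserves the others. ◁

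<u>Claim 2.</u> The required sequences can be chosen inductively.

Suppose that $w_1,\dots,w_{k-1}\in U_0$ have been chosen, and let $E_k$ be their span. Choose a unit $\hat f^k$ with $\|T^*\hat f^k\|\le1/k$ whose components vanish on $E_k$ and are annihilated by $b^{**}$. In case (A), take $\hat f^k=\hat f$. In case (B), the constraints define a closed subspace of finite codimension, so such a choice exists. Put $\hat F^k:=k\hat f^k$.

If $B_U$ is not weakly compact, also choose a unit $h_k\in E_k^\perp$ with $b^{**}(h_k)>\theta$.

Now take $w_k:=b_t$ so far along the net that $d(w_k,E_k)>\theta$ and $|F_i^j(w_k)|\le1$ for all $i$ and all $j\le k$. If $B_U$ is not weakly compact, require also that $h_j(w_k)>\theta$ for $j\le k$. Otherwise, choose $h_k$ satisfying (4) by the Hahn–Banach theorem. Since $F_i^j(w_k)=0$ for $j>k$, all the conditions hold. ∎

**Theorem 5.2.** *Suppose that $Y\ne\{0\}$ splits, (C) fails and $B_U$ is not compact. Then there is a collection of closed sets which is extremal along a ray at $0$ and satisfies (2), with one $\alpha>0$, for all Fréchet normals at all points. All but one of the sets are convex cones. If $B_U$ is not weakly compact, all the sets can be taken to be convex cones.*

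*Proof.* Take the objects given by Lemma 5.1, and define
$$p_i(x):=\sup_j|F_i^j(x)|\in[0,+\infty].$$
Each $p_i$ is a lower semicontinuous extended seminorm. By (5) and the uniform boundedness principle, there are an index $m$ and a vector $z$ with $p_m(z)=+\infty$. Rescale $z$ so that $|g(z)|\le1/4$.

Let $Q_i:=\{b_i\mid\hat b\in B_Y\}$. Since $Y$ splits, its coordinate projections are bounded operators on $Y$, by the closed graph theorem. Thus (5) shows that $p_i$ is bounded on $Q_i$.

Choose $\sigma>0$ with $\sigma\kappa\le\theta/4$ and $\sigma\kappa\|g\|\le1/2$. Put
$$D_{ik}:=w_k+\sigma Q_i,\qquad D_i:=\overline{\operatorname{conv}}\bigcup_kD_{ik}.$$
The set $D_i$ is bounded. On it, $g\ge1/2$ and $p_i$ is bounded.

For $i\ne m$, define $\Omega_i:=\mathbb R_+D_i$. This is a closed convex cone, and
$$p_i<+\infty\ \text{ on }\Omega_i,\qquad g>0\ \text{ on }\Omega_i\setminus\{0\}.\tag{7}$$

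We construct a closed set $\Omega_m\ni0$ with two properties:

- **(P1)** every nonzero $x\in\Omega_m$ has the form $cz+x'$ with $c>0$ and $p_m(x')<+\infty$;
- **(P2)** $\inf_k\langle x^*,w_k+\sigma q\rangle\le0$ whenever $x\in\Omega_m$, $x^*\in N^F_{\Omega_m}(x)$ and $q\in Q_m$.

<u>Claim 1.</u> The set
$$\Omega_m:=\{0\}\cup\bigcup_{k\ge1}\big(z/k+\mathbb R_+\overline{D_{mk}}\big)$$
is closed and satisfies (P1) and (P2).

Each set in the union is closed. By (4), for $l<k$, $d\in\overline{D_{mk}}$ and $d'\in\overline{D_{ml}}$,
$$\|d-d'\|\ge h_k(d-d')\ge\theta/2.\tag{8}$$
Consider a convergent sequence $z/k_r+s_rd_r$ with $k_r\to\infty$, $s_r\ge0$ and $d_r\in\overline{D_{mk_r}}$. Applying $g$ shows that $(s_r)$ is bounded. A positive cluster value of $(s_r)$ would give a convergent subsequence of $(d_r)$, contrary to (8). Hence the limit is $0$, and $\Omega_m$ is closed.

Property (P1) is immediate. For (P2), put $d_k:=w_k+\sigma q$. If $x$ lies in the $k$th set of the union, then $x+\mathbb R_+d_k\subset\Omega_m$, and so $\langle x^*,d_k\rangle\le0$.

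It remains to consider $x=0$. Let $M:=\sup_k\|d_k\|$. Given $\eta>0$, choose $s>0$ such that $\langle x^*,y\rangle\le\eta\|y\|$ for all $y\in\Omega_m$ with $\|y\|\le2sM$. Substituting $y=z/k+sd_k$ and letting $k\to\infty$ gives $\limsup_k\langle x^*,d_k\rangle\le2\eta M$. Since $\eta$ is arbitrary, (P2) follows. ◁

<u>Claim 2.</u> If (6) holds, one can instead take the closed convex cone
$$\Omega_m:=\mathbb R_+G,\qquad G:=\overline{\operatorname{conv}}\bigcup_{k\ge1}(z/k+D_{mk}).$$

The cone is closed because $G$ is closed and bounded and $g\ge1/4$ on $G$. Every normal to it is nonpositive on $z/k+w_k+\sigma q$ for all $k$. Letting $k\to\infty$ gives (P2).

Every point of $G$ is a limit of points $c_rz+d_r$, where
$$c_r=\sum_k\frac{\lambda_{rk}}k,\qquad d_r=\sum_k\lambda_{rk}w_k+\sigma q_r.$$
Here $(\lambda_{rk})_k$ is a finitely supported probability vector and $q_r\in Q_m$. Passing to a subsequence, assume that $c_r\to c\ge0$. Then $d_r\to d\in D_m$. To prove (P1), it suffices to exclude $c=0$.

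If $c=0$, then $\sum_{k<l}\lambda_{rk}\le lc_r\to0$ for every $l$. By (4) and (6), $h_l(d)\ge3\theta/4$ for every $l$. For fixed $r$ and sufficiently large $l$, however, $h_l(d_r)\le\theta/4$. Thus $\|d-d_r\|\ge\theta/2$ for every $r$, a contradiction. ◁

<u>Claim 3.</u> Inequality (2) holds with $\alpha:=\sigma/\sup_k\|w_k\|_U$.

Let $\hat x^*$ be a Fréchet normal to $\widehat\Omega$, and let $\hat b\in B_Y$. For $i\neq m$, we have $\langle x_i^*,w_k+\sigma b_i\rangle\le0$ for every $k$. Adding these inequalities and using (P2) gives
$$\inf_k\Big\langle\sum_ix_i^*,w_k\Big\rangle+\sigma\langle\hat x^*,\hat b\rangle\le0.$$
Taking the supremum over $\hat b$ proves the claim. ◁

<u>Claim 4.</u> The collection is extremal along a ray at $0$.

Choose $\hat a\in Y$ with exactly one nonzero component. Then $a_l\ne a_m$ for some $l\ne m$. Changing the sign of $\hat a$ if necessary, assume that $g(a_l-a_m)\le0$. By (7), $a_l-a_m\notin\Omega_l$.

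Suppose that $\tau>0$, $u\in U$ and $u+\tau a_i\in\Omega_i$ for all $i$. If $u+\tau a_m=0$, then $\tau(a_l-a_m)\in\Omega_l$, which is impossible.

Otherwise, (P1) gives $u+\tau a_m=cz+x'$ with $c>0$. Hence
$$cF_m^j(z)=\langle\hat F^j,\Delta u+\tau\hat a\rangle-F_m^j(x')-\sum_{i\ne m}F_i^j(u+\tau a_i).$$
The right-hand side is bounded in $j$ by (5), (7) and (P1). This contradicts $p_m(z)=+\infty$. ∎

The branches of the set in Claim 1 use different directions near the origin. Its Clarke normals there need not satisfy (2). To handle Clarke normals, we need at each point a single direction that also works at nearby points.

**Theorem 5.3.** *Let $X$ be infinite dimensional and $U=X$. Suppose that the operator $S:Y\to X$, $S\hat a:=a_2-a_1$, is neither zero nor surjective. Then there is a collection of closed sets which is extremal along a ray at $0$ and satisfies (2), with one $\alpha>0$, for all Clarke normals at all points.*

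*Proof.* We first choose unit functionals $f^j$, $j\ge1$, and a normalized basic sequence $(v_k)_{k\ge0}$ such that
$$\|S^*f^j\|\le1/j,\qquad f^j(v_k)=0\quad\text{for all }j,k.$$
Mazur's construction [14, Theorem 1.a.5 and Lemma 1.a.6] allows each new vector to be taken in any prescribed closed subspace of finite codimension. In case (A) of Lemma 2.2, use a single functional and choose all the vectors in its kernel. In case (B), alternate the choices: take $f^j$ vanishing on $v_0,\dots,v_{j-1}$, and then $v_j\in\bigcap_{l\le j}\ker f^l$.

Let $L$ be the closed span of $(v_k)$, and put
$$Q:=S(B_Y),\qquad p(x):=\sup_j j|f^j(x)|.$$
Then $p$ is lower semicontinuous, vanishes on $L$, and is at most $1$ on $Q$. By uniform boundedness, there is a $z$ with $p(z)=+\infty$.

Let $g_k$ be the coordinate functionals on $L$, and let $P_kx:=\sum_{l>k}g_l(x)v_l$. Both families are uniformly bounded. Define
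$$L_+:=\{x\in L\mid g_k(x)\ge0\text{ for all }k\ge0\},$$
$$\nu_k(x):=g_k(x)+\|P_kx\|,\qquad\psi(x):=\sum_{k\ge1}2^{-k}\big(g_0(x)-\nu_k(x)\big)_+ .$$
The functions $\nu_k$ are convex, uniformly Lipschitz, and nonnegative on $L_+$. They tend pointwise to zero. Thus $\psi$ is Lipschitz and, for $x\in L_+$,
$$\psi(x)=0\iff g_0(x)=0.\tag{9}$$

<u>Claim 1.</u> For each $x\in L_+$, there is a $d\in L_+$ with $g_0(d)=1$, $\|d\|\le9$ and $(\psi^2)^\circ(x;d)\le0$.

Put $t:=g_0(x)$. If $t=0$, then $\psi(x)=0$, so $(\psi^2)^\circ(x;\cdot)=0$. Take $d=v_0$.

Let $t>0$. Let $k_0$ be the first index $k\ge1$ with $\nu_k(x)\le t$, and let $k_1\ge k_0$ be the first with $\nu_k(x)\le t/2$. Set
$$d:=v_0+2v_{k_1}+\frac6tP_{k_0-1}x.$$
Then $d\in L_+$ and $g_0(d)=1$. Since $\|P_{k_0-1}x\|\le\nu_{k_0}(x)\le t$, we also have $\|d\|\le9$.

Let $k\ge k_0$ and $\xi\in\partial\nu_k(x)$. The function $\nu_k$ is constant along $v_0$, and
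$$\nu_k(x+\tau P_{k_0-1}x)=(1+\tau)\nu_k(x)\qquad(|\tau|<1).$$
Consequently,
$$\langle\xi,d\rangle=2\langle\xi,v_{k_1}\rangle+6\nu_k(x)/t.$$
The number $\langle\xi,v_{k_1}\rangle$ is at least $-1$ if $k<k_1$, equals $1$ if $k=k_1$, and equals $0$ if $k>k_1$. Therefore
$$(g_0-\nu_k)^\circ(x;d)\le\begin{cases}0,&k_0\le k<k_1,\\-1,&k=k_1,\\1,&k>k_1.\end{cases}$$

The terms of $\psi$ with $k<k_0$ vanish near $x$, whereas $g_0-\nu_{k_1}$ is positive near $x$. Using the uniform Lipschitz bound to sum the estimates, we obtain
$$\psi^\circ(x;d)\le-2^{-k_1}+\sum_{k>k_1}2^{-k}=0.$$
Hence $(\psi^2)^\circ(x;d)=2\psi(x)\psi^\circ(x;d)\le0$. ◁

Extend $g_0$ to $g\in X^*$, and choose $\sigma>0$ with $\sigma|g|\le1/2$ on $Q$. Put $D:=\{d\in L\mid g(d)=1,\ \|d\|\le9\}$, and define
$$\Omega_1:=\{x+sz\mid x\in L_+,\ s\ge\psi(x)^2\},\qquad\Omega_2:=\mathbb R_+\overline{D+\sigma Q}.$$
For $i\ge3$, let $\Omega_i:=X$.

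Since $z\notin L$, the sum $L\oplus\mathbb Rz$ is closed and its coordinate projections are continuous. Thus $\Omega_1$ is closed. The set $\Omega_2$ is a closed convex cone on which $p$ is finite, and $g>0$ on $\Omega_2\setminus\{0\}$. All the sets contain $0$.

<u>Claim 2.</u> Inequality (2) holds for Clarke normals with some $\alpha>0$.

Let $x+sz\in\Omega_1$, and take $d$ from Claim 1. Suppose that $x_r+s_rz\to x+sz$ in $\Omega_1$ and $\tau_r\downarrow0$. Then $x_r+\tau_rd\in L_+$ and
$$\psi(x_r+\tau_rd)^2\le s_r+\tau_r\eta_r$$
for some $\eta_r\to0$. The directions $d+\eta_rz$ show that $d\in T^C_{\Omega_1}(x+sz)$.

Let $\hat x^*$ be a Clarke normal to $\widehat\Omega$ at a point whose first component is $x+sz$. Then $x_i^*=0$ for $i\ge3$. For $\hat b\in B_Y$,
$$\langle x_1^*,d\rangle\le0,\qquad\langle x_2^*,d+\sigma(b_2-b_1)\rangle\le0.$$
Adding these inequalities gives
$$\sigma\langle\hat x^*,\hat b\rangle\le\langle x_1^*+x_2^*,\sigma b_1-d\rangle\le(9+\sigma\kappa)\|x_1^*+x_2^*\|.$$
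Since $U=X$, the norms $\|\cdot\|$ and $\|\cdot\|_{U^*}$ on $X^*$ are equivalent. The claim follows. ◁

<u>Claim 3.</u> The collection is extremal along a ray at $0$.

Choose $\hat a\in Y$ with $a:=S\hat a\ne0$. Since $L_+\cap(-L_+)=\{0\}$, we can choose its sign so that either $g(a)<0$, or $g(a)=0$ and $-a\notin L_+$.

If $(\Omega_1-\tau a_1)\cap(\Omega_2-\tau a_2)\ne\emptyset$ for some $\tau>0$, then
$$y:=x+sz+\tau a\in\Omega_2$$
for some $x\in L_+$ and $s\ge\psi(x)^2$. As $p$ is finite at $x$, $a$ and $y$, we have $s=0$. By (9), $g(x)=0$, and hence $g(y)=\tau g(a)\le0$. This forces $y=0$, $g(a)=0$ and $-\tau a=x\in L_+$, a contradiction. ∎

*Proof of Theorem 1.3.* In (i), the implication (c)$\Rightarrow$(a) follows from Theorems 4.2 and 4.3. Extremality along a ray gives $\operatorname{tr}=0$, so (a)$\Rightarrow$(b). Theorem 5.2 gives (b)$\Rightarrow$(c).

The same argument proves (ii), using the convex parts of these theorems and the weak closedness of closed convex sets.

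In (iii), condition (C) gives $\operatorname{tr}^C\le\operatorname{atr}=\operatorname{tr}$, which proves sufficiency. Under either assumption on $Y$, the operator $S$ is nonzero, and its surjectivity implies (C). If (C) fails, Theorem 5.3 therefore applies. ∎

The splitting assumption cannot be dropped from Theorem 1.3(i).

**Example 5.4.** Let $X$ be an infinite dimensional Asplund space, $U=X$, $n=3$ and $0\ne f\in X^*$. Give
$$Y:=\{\hat a\in X^3\mid f(a_1)+f(a_2)=2f(a_3)\}$$
the maximum norm. Condition (C) fails, and $B_U$ is not compact. Nevertheless, $\operatorname{tr}=\operatorname{tr}^F$ for all collections of closed sets.

We only need to consider $\operatorname{tr}^F>0$. Suppose that there are Fréchet normals $\hat x^{*k}$, at points tending to $\Delta\bar x$, with $\|\hat x^{*k}\|=1$ and $\sum_ix_i^{*k}\to0$. By (2), their distance to $Y^\perp=\mathbb R(f,f,-2f)$ tends to zero. Thus a subsequence converges to $c(f,f,-2f)$ with $c\ne0$.

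The vectors $(2x_1^{*k},0,x_3^{*k})$ are also normals. Along this subsequence, their component sums tend to zero, but their limit does not belong to $Y^\perp$. This contradicts (2).

By Theorem 1.2, the collection is therefore transversal with respect to all translations in $X^3$. This removes any sufficiently small error in Definition 4.1 by a proportionally small displacement. Hence $\operatorname{tr}=\operatorname{atr}=\operatorname{tr}^F$.

**Remark 5.5.**

(i) In Theorems 5.2 and 5.3, inequality (2) holds at all points, and extremality holds at the reference point itself. Changing the topology used for the nearby points in Definition 1.1 and (2) therefore does not affect these examples.

(ii) Two questions are not settled here. We do not classify all non-splitting spaces $Y$. For splitting $Y$ violating (C), we do not decide the Clarke version in all cases where $B_U$ is weakly compact but not compact; Theorem 5.3 requires $U=X$.

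## References

1. D. Aussel, J.-N. Corvellec, M. Lassonde. Nonsmooth constrained optimization and multidirectional mean value inequalities. *SIAM J. Optim.* 9 (1999), 690–706.
2. H. T. Bui, A. Y. Kruger. Extremality, stationarity and generalized separation of collections of sets. *J. Optim. Theory Appl.* 182 (2019), 211–264.
3. F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
4. F. H. Clarke, Yu. S. Ledyaev. Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.* 344 (1994), 307–324.
5. N. D. Cuong, A. Y. Kruger. Generalized separation of collections of sets. arXiv:2412.05336.
6. N. D. Cuong, A. Y. Kruger, N. H. Thao. Sequential extremal principle: refinements and applications. arXiv:2609.11232.
7. R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17 (1966), 413–415.
8. I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47 (1974), 324–353.
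9. M. Fabian. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolin. Math. Phys.* 30 (1989), 51–56.
10. M. Fabian, A. Y. Kruger, P. Mehlitz. Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited. *J. Math. Anal. Appl.* 532 (2024), 127985.
11. A. N. Godunov. Peano's theorem in Banach spaces. *Funct. Anal. Appl.* 9 (1975), 53–55.
12. R. C. James. Weak compactness and reflexivity. *Israel J. Math.* 2 (1964), 101–119.
13. A. Y. Kruger, B. S. Mordukhovich. Extremal points and the Euler equation in nonsmooth optimization problems. *Dokl. Akad. Nauk BSSR* 24 (1980), 684–687.
14. J. Lindenstrauss, L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.
15. B. S. Mordukhovich, Y. Shao. Extremal characterizations of Asplund spaces. *Proc. Amer. Math. Soc.* 124 (1996), 197–205.
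16. J. Vanderwerff, Q. J. Zhu. A limiting example for the local "fuzzy" sum rule in nonsmooth analysis. *Proc. Amer. Math. Soc.* 126 (1998), 2691–2697.
17. X. Y. Zheng, K. F. Ng. A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. *SIAM J. Optim.* 21 (2011), 886–911.
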